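# Mean values of the Hamiltonian in differential inclusions with free time

Claude

*Autonomous unpublished manuscript*

**Abstract.** — We prove necessary conditions for free-time problems governed by integrably bounded, Lipschitz, possibly nonconvex differential inclusions which are measurable in time. The endpoint set is any closed set, and state constraints are allowed if they are inactive at the free end-times. At one end-time, the essential values of the Hamiltonian, and their refinement by Bettiol and Vinter, are replaced by a smaller set built from one-sided averages at that very time. There the data need only be bounded in the mean. Consequently the classical pointwise condition on the Hamiltonian holds whenever the optimal final time avoids a null set determined by the dynamics alone. For convex velocity sets the averaging scales may be prescribed. An example shows that the improvement cannot in general be made at both end-times together.

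*Key words:* Differential inclusions, free time, transversality, Lebesgue points, state constraints.

## I. INTRODUCTION

Let $D\subseteq\mathbb R^n$ be closed, let $F(t,x)$ be measurable in $t$ and Lipschitz in $x$, and suppose that $(T,x)$ minimizes $l(x(T))$ subject to
$$\dot x(t)\in F(t,x(t))\ \text{ a.e. }[0,T],\qquad x(0)=x_0,\qquad x(T)\in D. \tag{1.1}$$
Write $H(t,x,p)=\max\{\langle p,v\rangle:v\in F(t,x)\}$. If $F$ is continuous in $t$, the freedom to choose $T$ imposes on the adjoint arc $p$ the equation
$$H(T,x(T),p(T))=0. \tag{1.2}$$
This article determines how much of (1.2) survives for measurable $F$.

Put $f(t)=H(t,x(T),p(T))$, and let $\phi$ be an indefinite integral of $f$. Loewen, Clarke and Vinter [8] (see also [6]) proved that
$$0\in\operatorname{co}\operatorname*{ess}_{t\to T}f(t)=\Big[\operatorname*{ess\,lim\,inf}_{t\to T}f(t),\ \operatorname*{ess\,lim\,sup}_{t\to T}f(t)\Big], \tag{1.3}$$
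assuming that $F$ is convex-valued and that its size and Lipschitz rank are essentially bounded near $T$. Later work admitted active state constraints at the end-times [11] and nonconvex, unbounded velocity sets [16], still in terms of essential values. The sharpest time conditions known to us are those of Bettiol and Vinter [3, Ch. 9], recently carried over to sweeping processes in [2]. They use the sets
$$\operatorname*{sub\text{-}ess}_{t\to T}f(t)=\partial\phi(T),\qquad \operatorname*{super\text{-}ess}_{t\to T}f(t)=-\partial(-\phi)(T) \tag{1.4}$$
at the initial and final time respectively. Throughout, $\partial$ denotes the limiting subdifferential and $N$ the limiting normal cone.

For a measurable function, the sets (1.3) and (1.4) can equal one and the same nondegenerate interval at every $T$ (Lemma 1.1). They then say nothing about the location of the optimal time. We replace them, at one end-time, by a set of *mean values*, which is a single point for almost every $T$. In particular, (1.2) itself is a necessary condition unless $T$ belongs to a null set depending only on $F$.

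The obstacle to such a result is the endpoint constraint. One-sided averages of $H$ already occur in [8, (3.20)–(3.21)], but they are taken at the optimal times of perturbed problems and are lost in the limit. Fixed point methods in the tradition of [9] can exploit a Lebesgue point, but they describe the target by convex approximating cones. By the examples of Bressan [4] and Sussmann [13], the results of those methods do not in general carry over to limiting or Clarke normals.

We therefore keep the optimal time as a node and interpolate the dynamics on a short interval on either side of it, much as in Rolle's theorem. If no multipliers exist, an interpolated problem has a point which improves on the optimal cost. We continue this point in a parameter until we reach a contradiction. The argument handles a single time variable, and Section V shows that the corresponding statement for two is false.

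### Mean values

For $f$ integrable near $T$, and real $\alpha,\beta$, let
$$f^-(\sigma)=\frac1\sigma\int_{T-\sigma}^Tf,\qquad f^+(\sigma)=\frac1\sigma\int_T^{T+\sigma}f,\qquad Z(\alpha,\beta)=\{\alpha,\beta\}\cup\{k:\beta\le k\le\alpha\}.$$
A *set of scales* is a set $\Sigma\subseteq(0,\infty)$ with $\inf\Sigma=0$. We define
$$\operatorname*{mv^{\Sigma}}_{t\to T}f(t)=\bigcup Z(\alpha,\beta), \tag{1.5}$$
the union being over all finite limits $(\alpha,\beta)=\lim(f^-(\sigma_i),f^+(\sigma_i))$ with $\sigma_i\in\Sigma$ and $\sigma_i\to0$.

**Lemma 1.1.** — *Let $\Sigma$ be any set of scales.*

(a) *If $f$ is essentially bounded near $T$, then $\operatorname{mv}^\Sigma f\subseteq\operatorname{super\text{-}ess}f\subseteq\operatorname{co\,ess}f$ at $T$.*

(b) *If $T$ is a Lebesgue point of $f$, then $\operatorname{mv}^\Sigma f=\{f(T)\}$ at $T$.*

(c) *Let $f$ be the characteristic function of a set which, like its complement, has positive measure in every interval. Then $\operatorname{super\text{-}ess}f=[0,1]$ at every $T$.*

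*Proof.* — Part (b) is immediate. The second inclusion in (a) holds because $\operatorname{co\,ess}f$ is Clarke's gradient of $\phi$ [5, Example 2.2.5].

Suppose that $k\notin\operatorname{super\text{-}ess}f$. For some $c>0$, no Fréchet supergradient of $\phi$ at a point near $T$ lies in $[k-c,k+c]$. For $|k'-k|\le c$ the function $\phi(t)-k't$ therefore has no local maximum near $T$. It is thus strictly quasiconvex there, and so monotone on a short interval on each side of $T$. For the function in (c) this is impossible when $0<k<1$, which proves (c).

Now let $(\alpha,\beta)$ be as in (1.5). If $\beta<k<\alpha$, then $\phi(t)-kt$ has an interior maximum on $[T-\sigma_i,T+\sigma_i]$ for large $i$, a contradiction. If $k=\beta$, then just to the right of $T$ the function $\phi(t)-(k-c)t$ must increase and $\phi(t)-(k+c)t$ must decrease. Hence $|\phi'-k|\le c$ at the points of differentiability there, again a contradiction. The case $k=\alpha$ is symmetric. ////

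## II. STATEMENT OF THE MAIN RESULT

We study the problem of [8]:
$$\begin{aligned}\min_{(a,b,x)}\{\,l(a,x(a),b,x(b)):\ &\dot x(t)\in F(t,x(t))\text{ a.e. }[a,b],\\ &(a,x(a),b,x(b))\in S,\\ &g(t,x(t))\le0\ \ \forall t\in[a,b]\cap J\,\}.\end{aligned}\tag{P}$$
Arcs are extended by constants outside their intervals. An admissible triple $(\bar a,\bar b,\bar x)$ with $\bar a<\bar b$ is a *local solution* if it minimizes the cost among the admissible triples for which
$$|a-\bar a|+|b-\bar b|+|x(a)-\bar x(\bar a)|+\|\dot x-\dot{\bar x}\|_{L^1}$$
is sufficiently small. Every strong local solution has this property.

Write $\bar s=(\bar a,\bar x(\bar a),\bar b,\bar x(\bar b))$, let $B$ be the closed unit ball, and for some $\omega>0$ let
$$\Omega=\{(t,x):\bar a-\omega\le t\le\bar b+\omega,\ |x-\bar x(t)|\le\omega\}.$$
An end-time is *fixed* if the corresponding coordinate is constant on $S$. The hypotheses refer to a set of scales $\Sigma$.

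**(H1)** $S$ is closed, and $l$ is Lipschitz of rank $K_l$ near $\bar s$.

**(H2)** $J$ is closed. On $\Omega$, $g$ is upper semicontinuous, and Lipschitz in $x$ of rank $K_g$.

**(H3)** On $\Omega$, $F$ has nonempty compact values and is measurable in $t$.

**(H4)** There are integrable $\varphi_F,k_F\ge0$ such that, for almost every $t$ and all $(t,x),(t,y)\in\Omega$,
$$F(t,x)\subseteq\varphi_F(t)B,\qquad F(t,y)\subseteq F(t,x)+k_F(t)|y-x|B.$$

**(H5)** Unless the initial time is fixed, $\varphi_F+k_F$ is essentially bounded near $\bar a$. Unless the final time is fixed, there is $C\ge1$ such that
$$\int_{\bar b-\sigma}^{\bar b+\sigma}(\varphi_F+k_F)\,dt\le C\sigma\quad\text{for all small }\sigma\in\Sigma. \tag{2.1}$$

**(H6)** $(\bar a,\bar b,\bar x)$ is a local solution. For each of $\tau=\bar a,\bar b$, either that end-time is fixed, or $\tau\notin J$, or $g(\tau,\bar x(\tau))<0$.

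As in [8], we set
$$\partial_x^+g(t,x)=\operatorname{co}\{\lim\gamma_i:\gamma_i\in\partial_xg(t_i,x_i),\ (t_i,x_i)\to(t,x),\ g(t_i,x_i)>0\}.$$

**Theorem 2.1.** — *Assume* (H1)–(H6), *where either*

(i) *$\Sigma=(0,\infty)$, or*

(ii) *$\Sigma$ is any set of scales and $F$ is convex-valued.*

*Then there are numbers $\lambda\ge0$, $h$, $k$, an arc $p$, a nonnegative measure $\mu$ on $[\bar a,\bar b]$ and a Borel function $\gamma$, with $\lambda+\|p\|_\infty+\|\mu\|=1$, which satisfy the conditions below. Here $q(t)=p(t)+\int_{[\bar a,t)}\gamma\,d\mu$ for $t<\bar b$, and $q(\bar b)=p(\bar b)+\int_{[\bar a,\bar b]}\gamma\,d\mu$.*
$$\dot p(t)\in\operatorname{co}\{w:(w,q(t))\in N_{\operatorname{Gr}F(t,\cdot)}(\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.} \tag{2.2}$$
$$\langle q(t),\dot{\bar x}(t)\rangle=H(t,\bar x(t),q(t))\quad\text{a.e.} \tag{2.3}$$
$$(-h,\,p(\bar a),\,k,\,-q(\bar b))\in\lambda\,\partial l(\bar s)+N_S(\bar s) \tag{2.4}$$
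$$h\in\operatorname*{sub\text{-}ess}_{t\to\bar a}H(t,\bar x(\bar a),p(\bar a)) \tag{2.5}$$
$$k\in\operatorname*{mv^{\Sigma}}_{t\to\bar b}H(t,\bar x(\bar b),q(\bar b)) \tag{2.6}$$
$$\gamma(t)\in\partial_x^+g(t,\bar x(t))\ \ \mu\text{-a.e.},\qquad\operatorname{Supp}\mu\subseteq\{t\in J:\partial_x^+g(t,\bar x(t))\ne\varnothing\}. \tag{2.7}$$
*Condition* (2.5) *or* (2.6) *is omitted if its end-time is fixed. If $F$ is convex-valued, then also*
$$-\dot p(t)\in\operatorname{co}\{w:(w,\dot{\bar x}(t))\in\partial_{x,p}H(t,\bar x(t),q(t))\}\quad\text{a.e.} \tag{2.8}$$

This contains [8, Theorem 2.1]. Indeed, (2.8) implies the Hamiltonian inclusion given there, and (2.5)–(2.6) imply the essential value conditions. Any $\zeta\in N_S(\bar s)$ lies in $R\,\partial d_S(\bar s)$ for $R\ge|\zeta|$, which gives the transversality condition of [8]. At a fixed end-time, (2.4) leaves $h$ or $k$ arbitrary.

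The new conclusion is (2.6). By Lemma 1.1 it is strictly sharper than the super-essential value condition, and it is obtained under (2.1) instead of an essential bound. Reversing time moves the improvement to the initial time. We do not treat unbounded velocity sets, or state constraints active at a free end-time.

In case (ii) one may choose in advance a sequence of scales along which the left and right averages of $H(\cdot,\bar x(\bar b),q)$ converge for every $q$, say to $H^-(q)$ and $H^+(q)$. This is possible because the averages are Lipschitz in $q$ of rank $C$. Then (2.6) reads $k\in Z(H^-(q(\bar b)),H^+(q(\bar b)))$.

**Corollary 2.2.** — *Let $F$ be defined on $\mathbb R\times\mathbb R^n$ and satisfy* (H3)–(H4) *on every bounded set. There is a null set $\mathcal N\subseteq\mathbb R$, depending only on $F$, with the following property. If* (H1), (H2), (H6) *and the first sentence of* (H5) *hold, and $\bar b\notin\mathcal N$, then the conclusions of Theorem 2.1 hold with*
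$$k=H(\bar b,\bar x(\bar b),q(\bar b)).$$

*Proof.* — Exhaust $\mathbb R\times\mathbb R^n$ by a sequence of bounded open sets. Let $\mathcal N$ consist of the exceptional times in (H4), the non-Lebesgue points of the corresponding functions $\varphi_F,k_F$, and those of $H(\cdot,x,q)$ for rational $x,q$. If $\bar b\notin\mathcal N$, then (2.1) holds with $\Sigma=(0,\infty)$. The estimate
$$|H(t,x,q)-H(t,x',q')|\le k_F(t)|q||x-x'|+\varphi_F(t)|q-q'|$$
shows that $\bar b$ is a Lebesgue point of $H(\cdot,x,q)$ for all $x,q$. Apply Lemma 1.1(b). ////

## III. THE PRINCIPAL SPECIAL CASE

In this section we assume (H1)–(H4), both bounds in (H5), local optimality, and the following.

**(H7)** We have $\bar a+\omega<\bar b-\omega$, and (H2)–(H4) hold on $I\times\mathbb R^n$, where $I=[\bar a-\omega,\bar b+\omega]$. The function $l$ is globally Lipschitz and $l(\bar s)=0$. Moreover $J=\mathbb R$, $g\ge0$, and $g(t,\cdot)=0$ for $t\notin(\bar a+\omega,\bar b-\omega)$.

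We use the fixed-time theorem of Vinter and Zheng [15], [14, Thm. 10.3.1], in the following form. *If both end-times are fixed, $J=\mathbb R$ and* (H1)–(H4) *hold, then a local solution has nontrivial multipliers $(\lambda,p,\mu,\gamma)$ satisfying* (2.2), (2.3), (2.7), *and* (2.4) *without its time components.*

Let $X$ be the set of $F$-trajectories on $I$, with the metric induced by $\|x\|=|x(t_*)|+\int_I|\dot x|$, where $t_*$ is the midpoint of $I$. We now extend $\bar x$ as an element of $X$. The space $U=[\bar a-\omega,\bar a+\omega]\times X$ of pairs $u=(a,x)$ is complete. All products carry the sum metric, written $d$.

Put $\bar u=(\bar a,\bar x)$, $\bar y=\bar x(\bar b)$, $K=\max\{1,K_l\}$ and $G(x)=\max_{t\in I}g(t,x(t))$. For $\delta>0$ and $e\in\mathbb R^{1+n+1+n}$ define
$$M_\delta(u,e)=\max\{\,l(e)+\delta+d(u,\bar u)^2,\ d_S(e),\ G(x)\,\},$$
$$W_\delta(u,\theta,y)=M_\delta\big(u,(a,x(a),\bar b+\theta,y)\big),\qquad V_\delta(u)=W_\delta(u,0,x(\bar b)).$$
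These functions are continuous and nonnegative, and $M_\delta$ has Lipschitz rank $K$ in $e$.

Choose a closed ball $U_0$ about $\bar u$ such that every admissible triple $(a,\bar b+\theta,x)$ with $u\in U_0$ and $|\theta|$ small has nonnegative cost. Then
$$W_\delta(u,\theta,x(\bar b+\theta))>0\qquad(u\in U_0,\ \delta>0,\ |\theta|\text{ small}). \tag{3.1}$$

From now on, every scale $\sigma$ is small and belongs to $\Sigma$. By Aumann's theorem [1], the sets
$$Y_\sigma^-=\frac1\sigma\int_{\bar b-\sigma}^{\bar b}F(t,\bar y)\,dt,\qquad Y_\sigma^+=\frac1\sigma\int_{\bar b}^{\bar b+\sigma}F(t,\bar y)\,dt$$
are compact and convex. They lie in $CB$, and their support functions $H_\sigma^\pm(q)$ are the one-sided averages of $H(\cdot,\bar y,q)$. With $\theta^\pm=\max\{\pm\theta,0\}$, we introduce two interpolations:
$$A_{\delta,\sigma}(u,\theta)=\min_{v^\pm\in Y_\sigma^\pm}W_\delta\big(u,\theta,\ x(\bar b-\sigma)+(\sigma-\theta^-)v^-+\theta^+v^+\big),\quad|\theta|\le\sigma, \tag{3.2}$$
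$$\Lambda_{\delta,\sigma}(u,\theta)=W_\delta\Big(u,\theta,\ x(\bar b)+\frac\theta\sigma\big(x(\bar b+\sigma)-x(\bar b)\big)\Big),\quad0\le\theta\le\sigma. \tag{3.3}$$
The first equals the left side of (3.1) at $\theta=-\sigma$, and the second does so at $\theta=\sigma$.

Trajectories will be modified by means of Filippov's theorem [14, Thm. 2.4.3]. Let $x\in X$, $t_0\in I$ and $\zeta\in\mathbb R^n$, and let $f$ be a measurable selection of $F(t,x(t))$ for $t\ge t_0$. Put $m=|\zeta|+\int|f-\dot x|$ and $L=\exp\|k_F\|_{L^1}$. The arc $x(t_0)+\zeta+\int_{t_0}^tf$ stays within $m$ of $x$, so it violates the inclusion by at most $mk_F$. Hence there is a trajectory $x'$ with
$$x'(t_0)=x(t_0)+\zeta,\qquad\int_{t_0}^t|\dot x'-f|\le Lm\int_{t_0}^tk_F\quad(t\ge t_0). \tag{3.4}$$
The same holds backwards in time.

**Lemma 3.1.** — *Let $\sigma_i\to0$, $u_i\to\bar u$, $\delta_i>0$ and $|\theta_i|\le\sigma_i$. Write $V_i,A_i,\Lambda_i$ for the functions with parameters $\delta_i,\sigma_i$.*

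(a) $A_i(u_i,0)\le V_i(u_i)+o(\sigma_i)$.

(b) *There are $u_i'$ with $d(u_i',u_i)=O(\sigma_i)$ such that*
$$V_i(u_i')\le A_i(u_i,\theta_i)+2KC|\theta_i|+o(\sigma_i),$$
*and, if $\theta_i\ge0$, also $\Lambda_i(u_i',\theta_i)\le A_i(u_i,\theta_i)+o(\sigma_i)$.*

(c) *If $\theta_i\ge0$, then $V_i(u_i)\le\Lambda_i(u_i,\theta_i)+2KC\theta_i$.*

*Proof.* — On $I_i=[\bar b-\sigma_i,\bar b+\sigma_i]$, the Hausdorff distance between $F(t,x_i(t))$ and $F(t,\bar y)$ has integral at most $C\sigma_i\max_{I_i}|x_i-\bar y|=o(\sigma_i)$. So each selection of one multifunction is within $o(\sigma_i)$, in $L^1(I_i)$, of a selection of the other. Applied to $\dot x_i$, this gives (a).

For (b), let $v^\pm$ attain the minimum in (3.2). Choose a selection $f$ of $F(t,x_i(t))$ whose integrals over the two halves of $I_i$ are $\sigma_iv^\pm+o(\sigma_i)$, and which equals $\dot x_i$ to the right of $I_i$. Modify $x_i$ by (3.4), with $t_0=\bar b-\sigma_i$, $\zeta=0$ and $m=O(\sigma_i)$. The new trajectory has increments $\sigma_iv^\pm+o(\sigma_i)$ over the two halves. Neither $x(a)$ nor $G$ changes, and $d(u,\bar u)^2$ changes by $o(\sigma_i)$. Both inequalities now follow from the Lipschitz property of $M_\delta$, as does (c). ////

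Call $w$ a *$\kappa$-critical point* of a function $\Psi\ge0$ if $\Psi(w)>0$ and $w$ locally minimizes $\Psi+\kappa\,d(\cdot,w)$. For continuous $\Psi$ on a complete space, Ekeland's principle gives:

**(E)** If $\Psi(w)\le r$, the closed ball of radius $r/\kappa$ about $w$ contains a zero or a $\kappa$-critical point of $\Psi$.

### Convergence analysis

**Lemma 3.2.** — *Let $\delta_i,\sigma_i,\kappa_i$ be positive and tend to $0$, and let $u_i\to\bar u$. Suppose that either*

(a) *each $(u_i,\theta_i)$ is $\kappa_i$-critical for $A_{\delta_i,\sigma_i}$, and $|\theta_i|<\sigma_i$; or*

(b) *each $(u_i,\theta_i)$ is $\kappa_i$-critical for $\Lambda_{\delta_i,\sigma_i}$, and $\rho\sigma_i<\theta_i<\sigma_i$ for a fixed $\rho>0$.*

*Then there are nontrivial multipliers satisfying* (2.2)–(2.7).

*Proof.* — We pass to subsequences freely. The symbol $\varepsilon_i$ denotes a positive null sequence, which may be enlarged from line to line.

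*Step 1: decoupling.* We use a standard quadratic penalization (cf. [14, Ch. 8]). Write the function concerned as
$$\Psi_i(u,\theta)=\min_vM_{\delta_i}(u,E_i(u,\theta,v)),$$
where $E_i$ is the endpoint vector occurring in (3.2) or (3.3). The variable $v=(v^-,v^+)$ plays no role in case (b). For $R>0$ let
$$\Psi_i^R(u,\theta)=\min_{e,v}\{M_{\delta_i}(u,e)+R|E_i(u,\theta,v)-e|^2\}.$$
This function is continuous, $\Psi_i-K^2/(4R)\le\Psi_i^R\le\Psi_i$, and minimizers satisfy $|E_i-e|\le K/R$.

Apply Ekeland's principle to $\Psi_i^R+\kappa_id(\cdot,(u_i,\theta_i))$ on a small closed ball. For large $R$ we obtain a point $w$, within $K^2/(4R\kappa_i)$ of $(u_i,\theta_i)$, which locally minimizes $\Psi_i^R+2\kappa_id(\cdot,w)$. Rename it $(u_i,\theta_i)$, and let $e_i,v_i$ be corresponding minimizers. If $R=R_i$ is large enough, the strict inequalities on $\theta_i$ persist, $u_i\to\bar u$, $e_i\to\bar s$, and $z_i:=M_{\delta_i}(u_i,e_i)>0$.

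The vectors
$$\xi_i=(-h_i,p_i^0,k_i,-q_i^1):=2R_i\big(E_i(u_i,\theta_i,v_i)-e_i\big)$$
have norm at most $2K$, so we may assume that $\xi_i\to\xi=(-h,p^0,k,-q^1)$. Put
$$\chi_i(e,z)=\max\{l(e)+\delta_i+d(u_i,\bar u)^2,\ d_S(e),\ z\}.$$
The Lipschitz rank of $d(\cdot,\bar u)^2$ near $u_i$ tends to zero. Hence, for $(u,\theta)$ near $(u_i,\theta_i)$ and all $e,v$,
$$0\le\chi_i(e,G(x))-z_i+\langle\xi_i,\Delta\rangle+R_i|\Delta|^2+\varepsilon_i\big(d(u,u_i)+|\theta-\theta_i|\big), \tag{3.5}$$
where $\Delta=E_i(u,\theta,v)-E_i(u_i,\theta_i,v_i)-(e-e_i)$. In Steps 2 and 3 we keep $e=e_i$ and do not alter $G$, so the first two terms cancel.

*Step 2: the final time.* In case (a), first vary $v$ alone. By convexity, $v_i^-$ maximizes $\langle q_i^1,\cdot\rangle$ over $Y_{\sigma_i}^-$. If $\theta_i>0$, then $v_i^+$ likewise maximizes it over $Y_{\sigma_i}^+$. If $\theta_i\le0$, then $v_i^+$ does not enter $E_i$, and we choose it to be such a maximizer. Varying $\theta$ alone now gives
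$$|k_i-H_{\sigma_i}^\pm(q_i^1)|\le\varepsilon_i\quad\text{if }\pm\theta_i>0,$$
$$H_{\sigma_i}^+(q_i^1)-\varepsilon_i\le k_i\le H_{\sigma_i}^-(q_i^1)+\varepsilon_i\quad\text{if }\theta_i=0.$$

In case (b), varying $\theta$ gives
$$\Big|k_i-\frac1{\sigma_i}\int_{\bar b}^{\bar b+\sigma_i}\langle q_i^1,\dot x_i\rangle\,dt\Big|\le\varepsilon_i.$$
Let $f_i(t)$ be a measurable maximizer of $\langle q_i^1,\cdot\rangle$ over $F(t,x_i(t))$. For a short interval $I'\subseteq[\bar b,\bar b+\sigma_i]$, use (3.4) with $t_0=\bar b$, $\zeta=0$, $f=f_i$ on $I'$ and $f=\dot x_i$ elsewhere. Then $m=\int_{I'}|f_i-\dot x_i|$, and (3.5) yields
$$\frac{\theta_i}{\sigma_i}\int_{I'}\langle q_i^1,f_i-\dot x_i\rangle\,dt\le\varepsilon_im+R_i\,O(m^2).$$
Shrinking $I'$ to a Lebesgue point, we find
$$0\le H(t,x_i(t),q_i^1)-\langle q_i^1,\dot x_i(t)\rangle\le2\varepsilon_i\varphi_F(t)/\rho\quad\text{a.e. }[\bar b,\bar b+\sigma_i].$$
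By (2.1), it follows that $k_i-H_{\sigma_i}^+(q_i^1)\to0$.

The functions $H_{\sigma_i}^\pm$ have Lipschitz rank $C$, and we may assume that both sequences $H_{\sigma_i}^\pm(q^1)$ converge. In all cases, therefore, $k\in\operatorname{mv}^\Sigma_{t\to\bar b}H(t,\bar y,q^1)$.

*Step 3: the initial time.* For $a>a_i$ take $x=x_i$. For $a<a_i$, modify $x_i$ backwards from $a_i$ by (3.4), with $f$ maximizing $\langle p_i^0,\cdot\rangle$ on $[a,a_i]$ and $f=\dot x_i$ elsewhere. By the essential bounds near $\bar a$, in both cases $d(u,u_i)=O(|a-a_i|)$ uniformly in $i$, and
$$\langle p_i^0,x(a)-x_i(a_i)\rangle\le\int_{a_i}^aH(t,x_i(t),p_i^0)\,dt+O(|a-a_i|^2).$$
Let $\psi$ be an indefinite integral of $H(t,\bar x(\bar a),p^0)$. Then (3.5) gives, for $a$ near $a_i$,
$$0\le\psi(a)-\psi(a_i)-h(a-a_i)+\varepsilon_i|a-a_i|.$$
Thus $h\in\partial\psi(a_i)+[-\varepsilon_i,\varepsilon_i]$, and in the limit $h\in\partial\psi(\bar a)$.

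*Step 4: a fixed-time problem.* Let $b_i=\bar b-\sigma_i$. For a trajectory $x$ on $[a_i,b_i]$ put
$$n_i(x)=|x(a_i)-x_i(a_i)|+\int_{a_i}^{b_i}|\dot x-\dot x_i|\,dt,$$
and extend $x$ to $I$ by (3.4) with $f=\dot x_i$. Then $\|x-x_i\|=O(n_i(x))$. On $[b_i,\bar b+\sigma_i]$, the function $x-x_i$ differs from its value at $b_i$ by at most $LC\sigma_in_i(x)$. By (3.5), therefore, $(x_i,e_i,z_i)$ locally minimizes
$$\chi_i(e,z)-\langle\xi_i,e\rangle+\langle p_i^0,x(a_i)\rangle-\langle q_i^1,x(b_i)\rangle+\varepsilon_i\big(n_i(x)+|e-e_i|\big)$$
subject to $\dot x\in F(t,x)$ and $g(t,x(t))-z\le0$ on $[a_i,b_i]$.

Regard $e,z$ as constant states, adjoin a state with velocity $|\dot x-\dot x_i|$, and apply the fixed-time theorem. There are no endpoint constraints. If the cost multiplier were zero, transversality in $z$ would force the measure to vanish, and Gronwall's inequality would force the adjoint arc to vanish. So we may take the cost multiplier to be $1$.

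The sum and maximum rules now give $p_i,\mu_i,\gamma_i$, the associated function $q_i$, and numbers $\lambda_i,\nu_i\ge0$, such that $\gamma_i(t)\in\partial_x^+g(t,x_i(t))$ $\mu_i$-a.e. (here we use $z_i>0$) and
$$\dot p_i\in\operatorname{co}\{w:(w,q_i)\in N_{\operatorname{Gr}F(t,\cdot)}(x_i,\dot x_i)+\{0\}\times\varepsilon_iB\}\quad\text{a.e.}, \tag{3.6}$$
$$H(t,x_i,q_i)\le\langle q_i,\dot x_i\rangle+2\varepsilon_i\varphi_F\quad\text{a.e.}, \tag{3.7}$$
$$|p_i(a_i)-p_i^0|\le\varepsilon_i,\qquad q_i(b_i)=q_i^1, \tag{3.8}$$
$$\xi_i\in\lambda_i\partial l(e_i)+\nu_i\partial d_S(e_i)+\varepsilon_iB,\qquad\lambda_i+\nu_i+\|\mu_i\|=1. \tag{3.9}$$
Moreover $\nu_i=0$ unless $d_S(e_i)=z_i>0$. In that event $\partial d_S(e_i)$ consists of unit normals to $S$ at points nearest to $e_i$.

*Step 5: the limit.* By (3.6), $|\dot p_i|\le k_F(|p_i|+K_g+\varepsilon_i)$. Extending $p_i$ by constants, we may assume that $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^1$, $\dot x_i\to\dot{\bar x}$ a.e., $\lambda_i\to\lambda$, and $\mu_i\to\mu$ weak\*.

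The multifunction $\partial_x^+g$ is bounded and has closed graph and convex values. By [14, Prop. 9.2.1] we may therefore assume that $\gamma_i\,d\mu_i\to\gamma\,d\mu$ weak\*, where $\gamma$ and $\mu$ satisfy (2.7). All these measures are supported in $[\bar a+\omega,\bar b-\omega]$. Hence $q_i\to q$ a.e., and (3.8) gives $p(\bar a)=p^0$ and $q(\bar b)=q^1$. Steps 2 and 3 now yield (2.5) and (2.6), while (3.7) and (3.9) yield (2.3) and (2.4).

For almost every $t$, the sets in braces in (3.6) are uniformly bounded, and their upper limit lies in the compact set in braces in (2.2). So the distance from $\dot p_i(t)$ to the right side of (2.2) tends to zero. Mazur's theorem gives (2.2).

Finally, suppose that $\lambda=0$, $p=0$ and $\mu=0$. Then $h=k=0$ by (2.5)–(2.6), so $\xi=0$. But (3.9) gives $\nu_i\to1$ and $|\xi|=1$. Thus the multipliers are nontrivial, and they can be normalized. ////

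### Continuation

**Theorem 3.3.** — *Under the assumptions of this section, in either of the cases* (i) *and* (ii), *there are nontrivial multipliers satisfying* (2.2)–(2.7).

*Proof.* — Suppose not. By Lemma 3.2(a), there is $c\in(0,1)$ such that $A_{\delta,\sigma}$ has no $c$-critical point with $|\theta|<\sigma$ when $\delta,\sigma,d(u,\bar u)<c$. Put $\rho=c/(32KC)$. By Lemma 3.2(b), there is $c'\in(0,c]$ such that $\Lambda_{\delta,\sigma}$ has no $c'$-critical point with $\rho\sigma<\theta<\sigma$ when $\delta,\sigma,d(u,\bar u)<c'$. Below, $i$ is always sufficiently large.

*Step 1: a barrier at $\theta=0$.* We find $\delta_i,\sigma_i,\kappa_i\to0$ and $u_i\to\bar u$ such that
$$V_{\delta_i}(u_i)=\tfrac14c\sigma_i,\qquad V_{\delta_i}(u)\ge\tfrac14c\sigma_i-\kappa_id(u,u_i)\quad(u\in U_0). \tag{3.10}$$

In case (i), take any $\delta_i\downarrow0$ and let $\kappa_i=\sqrt{\delta_i}$. Since $V_{\delta_i}(\bar u)=\delta_i$, Ekeland's principle on $U_0$ supplies $u_i$. By (3.1) we have $0<V_{\delta_i}(u_i)\le\delta_i$, and we define $\sigma_i$ by the equality in (3.10).

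In case (ii), $U_0$ is compact for uniform convergence [5, Thm. 3.1.7], and $d(\cdot,\bar u)$ is lower semicontinuous in that topology. We claim that
$$u_j'\in U_0,\quad\delta_j'>0,\quad V_{\delta_j'}(u_j')\to0\quad\Longrightarrow\quad\delta_j'+d(u_j',\bar u)^2\to0. \tag{3.11}$$
Indeed, every uniform cluster point of $(u_j')$ is admissible with final time $\bar b$. Its cost is therefore nonnegative, and (3.11) follows from the first entry of $M_\delta$.

The function $\delta\mapsto\min_{U_0}V_\delta$ is continuous, positive, and at most $\delta$. Given $\sigma_i\to0$ in $\Sigma$, we can thus choose $\delta_i$ so that this minimum is $c\sigma_i/4$. Let $u_i$ attain it, and let $\kappa_i=0$. By (3.11), $\delta_i\to0$ and $u_i\to\bar u$.

In both cases (3.10) has the following consequence. Let $(u_i',\theta_i')$ be a zero of $A_{\delta_i',\sigma_i'}$ or of $\Lambda_{\delta_i',\sigma_i'}$, where
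$$\delta_i'\ge\delta_i,\qquad\sigma_i'\le\sigma_i,\qquad u_i'\to\bar u,\qquad\kappa_id(u_i',u_i)=o(\sigma_i).$$
Lemma 3.1(b), (c) and (3.10) give $c\sigma_i/4\le2KC|\theta_i'|+o(\sigma_i)$. Hence
$$|\theta_i'|\ge2\rho\sigma_i. \tag{3.12}$$

*Step 2: a first zero.* By Lemma 3.1(a), $A_{\delta_i,\sigma_i}(u_i,0)\le c\sigma_i/2$. By (E), $A_{\delta_i,\sigma_i}$ has a zero within $\sigma_i/2$ of $(u_i,0)$. Its time component satisfies $2\rho\sigma_i\le|\theta_i|\le\sigma_i/2$, and we may assume that its sign is independent of $i$.

If $\theta_i<0$, let $\Theta_\sigma=[-\sigma,0]$ and let $\Psi_{\delta,\sigma}$ be the restriction of $A_{\delta,\sigma}$ to $U\times\Theta_\sigma$.

If $\theta_i>0$, let $\Theta_\sigma=[0,\sigma]$ and $\Psi=\Lambda$. Lemma 3.1(b) provides a point with the same $\theta_i$ at which $\Lambda_{\delta_i,\sigma_i}$ is $o(\sigma_i)$. By (E), there is a zero within $o(\sigma_i)$ of that point.

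In either event we have three facts.

1. $\Psi_{\delta_i,\sigma_i}$ has a zero $(u_i^0,\theta_i^0)$ with $d(u_i^0,u_i)=O(\sigma_i)$.
2. $\Psi_{\delta,\sigma}$ has no zero with $u\in U_0$ and $|\theta|=\sigma$, by (3.1).
3. $\Psi_{\delta,\sigma}$ has no $c'$-critical point with $\rho\sigma<|\theta|<\sigma$ when $\delta,\sigma,d(u,\bar u)<c'$.

*Step 3: case* (i). We decrease $\sigma$. Put
$$\Phi(\sigma)=C\sigma+2\int_{\bar b-\sigma}^{\bar b+\sigma}\varphi_F\,dt\le3C\sigma.$$
The last argument of $W_\delta$ in the definition of $\Psi$ has the form
$$x(\bar b-\sigma)+\Big(1-\frac{|\theta|}\sigma\Big)\int_{\bar b-\sigma}^{\bar b}f\qquad\text{or}\qquad x(\bar b)+\frac\theta\sigma\int_{\bar b}^{\bar b+\sigma}\dot x,$$
where $f$ is a selection of $F(\cdot,\bar y)$. For $\sigma\ge|\theta|$, the derivative of either expression in $\sigma$ has norm at most $\Phi'(\sigma)$ a.e. Hence
$$|\Psi_{\delta,\sigma}(u,\theta)-\Psi_{\delta,\sigma'}(u,\theta)|\le K|\Phi(\sigma)-\Phi(\sigma')|\qquad(\sigma,\sigma'\ge|\theta|). \tag{3.13}$$
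In particular, the set
$$\mathcal Z_i=\{(\sigma,u,\theta):\rho\sigma_i\le\sigma\le\sigma_i,\ u\in U,\ \theta\in\Theta_\sigma,\ \Psi_{\delta_i,\sigma}(u,\theta)=0\}$$
is closed.

Define $\eta>0$ by $\eta(1+K/c')=1/2$. Ekeland's principle gives a point $w_i^*=(\sigma_i^*,u_i^*,\theta_i^*)\in\mathcal Z_i$, within $3C\sigma_i/\eta$ of $(\sigma_i,u_i^0,\theta_i^0)$, which minimizes $\Phi(\sigma)+\eta\,d(\cdot,w_i^*)$ over $\mathcal Z_i$. By (3.12) and fact 2,
$$2\rho\sigma_i\le|\theta_i^*|<\sigma_i^*.$$

Fix $i$, take $\sigma$ slightly smaller than $\sigma_i^*$, and put $r=\Phi(\sigma_i^*)-\Phi(\sigma)\ge\sigma_i^*-\sigma>0$. By (3.13), $\Psi_{\delta_i,\sigma}(u_i^*,\theta_i^*)\le Kr$. By (E) and fact 3, $\Psi_{\delta_i,\sigma}$ has a zero within $Kr/c'$ of $(u_i^*,\theta_i^*)$. The minimality of $w_i^*$ then gives $r\le\eta(r+Kr/c')=r/2$, a contradiction.

*Step 4: case* (ii). We increase $\delta$. By compactness and lower semicontinuity, there is a largest $\delta_i^*\ge\delta_i$ for which $\Psi_{\delta_i^*,\sigma_i}$ has a zero $(u_i^*,\theta_i^*)$ with $u_i^*\in U_0$. Then $V_{\delta_i^*}(u_i^*)=O(\sigma_i)$, so $\delta_i^*\to0$ and $u_i^*\to\bar u$ by (3.11). Since $\kappa_i=0$, (3.12) applies, and with fact 2 it gives $2\rho\sigma_i\le|\theta_i^*|<\sigma_i$.

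For small $r>0$ we have $\Psi_{\delta_i^*+r,\sigma_i}(u_i^*,\theta_i^*)\le r$. By (E) and fact 3, this function has a zero with $u\in U_0$. That contradicts the choice of $\delta_i^*$. ////

## IV. PROOF OF THEOREM 2.1

Three modifications bring (P) under the assumptions of Section III. Each preserves local optimality.

First consider the state constraint. By (H6) and upper semicontinuity, it is absent or automatically satisfied near an end-time which is not fixed, for all arcs uniformly close to $\bar x$. Let $J'$ be $J\cap[\bar a,\bar b]$ with a small open neighbourhood of each such end-time removed. Replace $J$ by $\mathbb R$ and $g$ by
$$\hat g(t,x)=\begin{cases}\max\{g(t,x),0\},&t\in J',\\0,&t\notin J'.\end{cases}$$
This function satisfies (H2). Moreover $\partial_x^+\hat g\subseteq\partial_x^+g$, and $\partial_x^+\hat g(t,x)$ is empty for $t\notin J'$.

Next, if the final time is fixed, redefine $F=\{0\}$ and $\varphi_F=k_F=0$ for $t>\bar b$. Continue $\bar x$ as a constant and take $\bar b+1$ as the new final time, translating $S$ and $l$ accordingly. Treat a fixed initial time in the same way. Both bounds in (H5) now hold, and $\hat g$ vanishes near both end-times.

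Finally, decrease $\omega$, and compose $F(t,\cdot)$ and $\hat g(t,\cdot)$ with the projection onto $\bar x(t)+\omega B$. Extend $l$ from a neighbourhood of $\bar s$ with the same Lipschitz rank, and subtract $l(\bar s)$. This gives (H7) without changing any normal cone or subdifferential along $\bar x$.

Theorem 3.3 now supplies multipliers. On an added interval, (2.2) forces $p$ to be constant, and $\mu$ is supported in $J'$. Restriction to the original interval therefore preserves nontriviality and the endpoint values $p(\bar a)$ and $q(\bar b)$. This proves (2.2)–(2.7).

When $F(t,\cdot)$ is convex-valued and Lipschitz, the dualization theorem of Rockafellar [10] and Ioffe [7] (see [14, §7.6]) states that $(w,q)\in N_{\operatorname{Gr}F(t,\cdot)}(x,v)$ implies
$$-w\in\operatorname{co}\{w':(w',v)\in\partial_{x,p}H(t,x,q)\}.$$
Hence (2.2) implies (2.8). ////

## V. LIMITS OF THE RESULT

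The bound (2.1) cannot be replaced by $\varphi_F,k_F\in L^r$ for any finite $r$. Take $0<\alpha<1/r\le1$, and minimize $x_1(b)$ subject to
$$\dot x=(|t|^{-\alpha},1),\qquad a=-1,\qquad x(a)=(0,-1),\qquad x_2(b)=0.$$
The only admissible arc has $b=0$. Conditions (2.2) and (2.4) give $k=0$ and a constant $p=(-\lambda,p_2)$. Both averages of $H$ equal $p_2-\lambda\sigma^{-\alpha}/(1-\alpha)$, so (2.6) would force $\lambda=p_2=0$.

The asymmetry between (2.5) and (2.6) cannot be removed either.

**Theorem 5.1.** — *There is a problem* (P) *in $\mathbb R^3$ satisfying* (H1)–(H6), *with linear cost, no state constraint, and $F(t,x)=\{f(t)\}$ for a bounded function $f$, which has the following properties. Both optimal end-times are Lebesgue points of $f$. No nontrivial multipliers satisfy* (2.2), (2.4) *and*
$$h=H(\bar a,\bar x(\bar a),p(\bar a)),\qquad k=H(\bar b,\bar x(\bar b),p(\bar b)), \tag{5.1}$$
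*even if $N_S$ is enlarged to Clarke's normal cone.*

*Proof.* — We use the classical fact that a square has a continuous multivalued retraction onto its boundary (cf. Strother [12]).

Let $Q=[-1,1]^2$. For $w\in Q\setminus\{0\}$, let $\Gamma(w)$ consist of the points of $\operatorname{bdy}Q$ whose distance along $\operatorname{bdy}Q$ from $w/|w|_\infty$ is at most $8(1-|w|_\infty)$. This is the whole boundary when $|w|_\infty\le1/2$, and we put $\Gamma(0)=\operatorname{bdy}Q$. Then $\Gamma$ is Lipschitz in the Hausdorff metric, commutes with the exchange of coordinates, and satisfies
$$\Gamma(w)=\{w\}\qquad(w\in\operatorname{bdy}Q). \tag{5.2}$$

*A staircase.* For $j\ge1$, stage $j$ runs horizontally from $(2^{-j},2^{-j})$ to $(2^{-j-1},2^{-j})$, and then vertically to $(2^{-j-1},2^{-j-1})$. Cut each of these two legs into $j^2$ equal steps, and list all the nodes in order as $c_1,c_2,\dots$.

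Give the number $2^{-j}$ the weight $2^{-j}/j$, and give each node coordinate in $(2^{-j-1},2^{-j})$ the weight $2^{-j}/j^3$. Let $\pi:\mathbb R\to\mathbb R$ be the continuous nondecreasing function which equals $t$ for $t\le0$, pauses at each node coordinate $\alpha$ for a time equal to its weight, and otherwise has slope $1$. The weights of the coordinates $\alpha\le2^{-j}$ sum to at most $4\cdot2^{-j}/j$. Hence $0$ is a Lebesgue point of $\pi'$, with value $1$.

Let $s_\alpha$ be the continuous function which is affine on the interval $\pi^{-1}(\alpha)$, equals $-1$ to its left, and equals $1$ to its right. Then
$$\pi(t)\ne\alpha\quad\Longrightarrow\quad s_\alpha(t)=\operatorname{sign}(\pi(t)-\alpha). \tag{5.3}$$
If the step from $c_m$ to $c_{m+1}$ belongs to stage $j$, put $r_m=4^{-j}$ and $z_m-z_{m+1}=j^{-4}$. These differences are summable, so we may take $z_m\downarrow0$.

*A multifunction $D(a,b,z)\subseteq\mathbb R^2$.* Consider a horizontal step from $c_m=(\alpha,\beta)$ to $c_{m+1}=(\alpha',\beta)$. Let $c(\cdot)$, $r(\cdot)$, $z(\cdot)$ and $s(\cdot,a)$ be affine on $[-1,1]$, with the values $c_m,r_m,z_m,s_\alpha(a)$ at $-1$ and $c_{m+1},r_{m+1},z_{m+1},s_{\alpha'}(a)$ at $1$. Define
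$$D(a,b,z(\tau))=\bigcup_{v\in\Gamma(\tau,\,s_\beta(b))}\Big[c(v_1)-r(v_1)\,\Gamma\big(s(v_1,a),v_2\big)\Big]. \tag{5.4}$$
For a vertical step, exchange the two coordinates and the roles of $a$ and $b$. By (5.2), at a node $c_m=(\alpha,\beta)$ either formula gives
$$D(a,b,z_m)=c_m-r_m\Gamma(s_\alpha(a),s_\beta(b)),$$
so the definitions agree. Let $D$ be constant in $z$ for $z\ge z_1$, and put $D=\{0\}$ for $z\le0$.

In stage $j$, the bracket in (5.4) has Lipschitz rank $O(2^{-j}j^{-2})$ in $v$ and $O(2^{-j}j^3)$ in $a$. The index set has rank $O(2^jj)$ in $b$, because $\beta$ is a power of two, and rank $O(j^4)$ in $z$. So $D$ has rank $O(1/j)$ throughout stage $j$. Also $D\to\{0\}$ uniformly as $z\downarrow0$. Thus $D$ is compact-valued and Lipschitz, and its rank on $\{z<z_m\}$ tends to zero as $m\to\infty$.

A proximal normal $(\xi,\eta)$ to the graph of a multifunction of rank $\varepsilon$ satisfies $|\xi|\le\varepsilon|\eta|$. Consequently, all limiting normals to $\operatorname{Gr}D$ at the origin, and hence all Clarke normals there, have zero $(a,b,z)$-components.

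*An avoidance property.* We claim that
$$(\pi(a),\pi(b))\notin D(a,b,z)\qquad(z>0). \tag{5.5}$$
By symmetry it suffices to treat (5.4). Suppose that $(\pi(a),\pi(b))=c(v_1)-r(v_1)w$, where $v\in\Gamma(\tau,s_\beta(b))$ and $w\in\Gamma(s(v_1,a),v_2)$.

If $w_2\ne0$, then $s_\beta(b)=-\operatorname{sign}w_2$ by (5.3). Two applications of (5.2) give $w_2=v_2=-\operatorname{sign}w_2$, which is absurd.

So $w_2=0$ and $|w_1|=1$. By (5.2) we have $|v_2|<1$, and hence $|v_1|=1$. Thus $c(v_1)$ is a node $(\alpha'',\beta)$, and $s(v_1,a)=s_{\alpha''}(a)$. This number equals $-w_1$ by (5.3). Now (5.2) gives $w_1=-w_1$, which is absurd too. The claim follows.

*The problem.* Let $f(t)=(\pi'(t),0,0)$ for $t<1$ and $f(t)=(0,\pi'(t-2),0)$ for $t\ge1$. Minimize $-x_3(b)$ subject to $\dot x=f(t)$ and
$$x_2(a)=-1,\qquad x_1(b)=\pi(1),\qquad(x_1(a),x_2(b))\in D(a,b-2,x_3(b)).$$
An admissible arc with $a<1<b$ has $x_1(a)=\pi(a)$ and $x_2(b)=\pi(b-2)$, so $x_3(b)\le0$ by (5.5). Therefore
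$$\bar a=0,\qquad\bar b=2,\qquad\bar x(t)=\big(\pi(\min\{t,1\}),\ \pi(\max\{t,1\}-2),\ 0\big)$$
is a strong local solution, and both end-times are Lebesgue points of $f$.

By (2.2), $p$ is constant. Clarke normals to $S$ at $\bar s$ have zero components along $a$, $b$, $x_3(a)$ and $x_3(b)$. So (2.4) gives $h=k=p_3=\lambda=0$. The Hamiltonian equals $p_1$ at $\bar a$ and $p_2$ at $\bar b$. Hence (5.1) forces $p=0$. ////
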